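Claude

*Autonomous unpublished manuscript*

UDC 519.21

# Sharp asymptotic constants in ideal de-noising for noise with heavier than Gaussian tails

**Abstract.** A signal in $\mathbb R^n$ is observed in independent $\varphi$-sub-Gaussian noise of unknown law. The loss of an estimator is compared with the ideal risk in the best orthonormal basis of a library containing $M$ vectors. We prove an oracle inequality for every library and every confidence level, together with lower bounds for all estimators. For tails of type $\exp\{-u^q/q\}$, $q<2$, the smallest factor in front of the ideal risk that bounds the expected loss for all libraries is
$$(1+o(1))\,q^{2/q}\,\log M\,\bigl(\log (n/\log M)\bigr)^{2/q-1},$$
provided that $2n\le M=e^{o(n)}$ and $\log M/\log n$ tends to an integer or to infinity. In the latter case we find the factor for every $\varphi$ that allows heavier than Gaussian tails. The estimator comes from a minimax argument and is not given by an algorithm.

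**Keywords:** ideal de-noising, oracle inequality, space $Sub_\varphi(\Omega)$, mutual information, Weibull distribution.

## Introduction

We observe $y=s+z$, where $s\in\mathbb R^n$ is unknown and $z$ has independent centered coordinates of scale $\tau$. Let $\mathcal L$ be a library of orthonormal bases containing at most $M$ distinct vectors, and write $s_i[\mathcal B]$ for the coefficients of $s$ in a basis $\mathcal B$. The ideal risk is
$$\mathcal R^*(s,\mathcal L)=\min_{\mathcal B\in\mathcal L}\sum_i\min\bigl(s_i^2[\mathcal B],\tau^2\bigr).$$
We ask how small $\Lambda$ can be in the inequality
$$\mathrm E\|\hat s-s\|^2\le \Lambda\,\bigl(\tau^2+\mathcal R^*(s,\mathcal L)\bigr),\tag{1}$$
and what must be added for a bound that holds with probability $1-e^{-x}$.

For Gaussian noise and one basis the optimal factor is $(2+o(1))\log n$ [6]. For libraries, factors of order $\log M$ were obtained with high probability by Donoho and Johnstone [7] for Gaussian noise and by Ferrando and Pyke [8] for strictly sub-Gaussian noise. Troshki [15] considered noise from $Sub_\varphi(\Omega)$. For tails of type $\exp\{-u^q/q\}$, $1<q<2$, his Theorem 4 states a factor proportional to $(\log M)^{2/q}$ (see Remark 2).

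Heavier than Gaussian tails have also been treated elsewhere. Averkamp and Houdré [1] studied ideal thresholding and its minimaxity in one basis. Comminges, Collier, Ndaoud and Tsybakov [4] found the order $k\log^{2/q}(en/k)$ of the minimax risk for vectors that are $k$-sparse in the standard basis. For general families of models under exponential moment conditions, the penalties of Baraud [2] depend on the sup-norm geometry of the models. Dalalyan's bound [5] for Laplace noise depends on the sup-norm diameter of the candidates. Dimension-dependent logarithms also occur in convex concentration for such variables [11]. These results do not determine the optimal constant for libraries.

Theorem 1 below holds for all libraries, with no condition on their geometry or on the size of $s$. Theorem 2 is a lower bound for all estimators. Put $L=\log(n/\log M)$ and let $2n\le M=e^{o(n)}$. For the noise class of [15, Theorem 4], the two theorems show that the optimal factor in (1), for the worst library, is
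$$\Lambda\sim q^{2/q}L^{2/q-1}\log M$$
whenever $\log M/\log n$ tends to an integer or to infinity. Suppose in addition that $k\log M/\log n\to\infty$ and $\log k=o(L)$. Then the best loss guaranteed with probability $1-e^{-x}$ on $\{\mathcal R^*\le k\tau^2\}$ is
$$(1+o(1))\,\tau^2\bigl(k\Lambda+(qx)^{2/q}\bigr),$$
uniformly in $x\ge1$. Thus at confidence $1-1/M$ the term $(\log M)^{2/q}$ is paid once and does not multiply the ideal risk. These statements form Theorem 4. Theorem 3 treats general $\varphi$ with heavier than Gaussian tails when $\log M/\log n\to\infty$.

The main step is Lemma 2, a bound on the Bayes risk by mutual information. For Gaussian noise such a bound follows from the identity of Guo, Shamai and Verdú [10]. Bounding conditional means by information goes back at least to [14], and posterior samples are used to bound Bayes risks in [16]. See [12] for a recent application of related tools. A direct use of a posterior sample loses a factor of 2, and Lemma 2 removes this loss.

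## 1 Definitions and preliminary facts

We follow [3, 9]. An *N-function* is an even continuous convex function $\varphi$, vanishing only at $0$, with $\varphi(u)/u\to0$ as $u\to0$ and $\varphi(u)/u\to\infty$ as $u\to\infty$. Its Young–Fenchel transform $\varphi^*(u)=\sup_\lambda(\lambda u-\varphi(\lambda))$ is again an N-function. We always assume *Condition Q*: $\liminf_{u\to0}\varphi(u)/u^2>0$.

**Definition 1.** A centered random variable $\xi$ lies in $Sub_\varphi(\Omega)$ with $\tau_\varphi(\xi)\le\tau$ if $\mathrm Ee^{\lambda\xi}\le e^{\varphi(\tau\lambda)}$ for all real $\lambda$.

Chernoff's inequality then gives $\mathrm P\{|\xi|>u\}\le2\exp\{-\varphi^*(u/\tau)\}$. Our upper bound uses only this tail estimate, so we work with a wider class.

**Definition 2.** A *profile* is a continuous, strictly increasing, unbounded function $w:[1,\infty)\to(0,\infty)$ such that $w(t)/t^\alpha$ is nonincreasing for some $\alpha\ge1$. The class $\mathcal N(w)$ consists of the random vectors with independent centered coordinates satisfying
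$$\mathrm P\{|z_i|>w(t)\}\le2e^{-t},\qquad t\ge1 .$$

Put $\kappa(t)=\max_{1\le u\le t}w(u)^2/u$. The growth condition implies
$$\kappa(t)\le\kappa(t')\le(t'/t)^{2\alpha}\kappa(t),\qquad 1\le t\le t'.\tag{2}$$
Independent coordinates with $\tau_\varphi(z_i)\le\tau$ give $z\in\mathcal N(w)$ with $w=\tau(\varphi^*)^{-1}$. By concavity, $\alpha=1$ in this case.

**Example 1.** Let $p>2$ and $1/p+1/q=1$. The function used in [15, Theorem 4] is
$$\varphi(u)=u^2/p\quad(|u|\le1),\qquad \varphi(u)=|u|^p/p\quad(|u|>1).\tag{3}$$
Here $\varphi^*(u)=u^q/q$ for $u\ge1$, so
$$w(t)=\tau(qt)^{1/q},\qquad \kappa(t)=\tau^2q^{2/q}t^{2/q-1}.\tag{4}$$

We write $\mathrm{KL}$, $\mathrm I$ and $\mathrm{Ent}$ for relative entropy, mutual information and Shannon entropy, with natural logarithms. Besides the chain rules and data processing, we use three standard facts [13].

**(I1)** $\int g\,dQ\le \mathrm{KL}(Q\|P)+\log\int e^g\,dP$.

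**(I2)** If $Z$ has law $Q$ and conditional law $Q_W$ given $W$, then $\mathrm E\,\mathrm{KL}(Q_W\|P)=\mathrm{KL}(Q\|P)+\mathrm I(Z;W)$.

**(I3)** The Hellinger distance satisfies $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2\le\mathrm{KL}(Q\|P)$.

For laws on $\mathbb R$ and any $c$, the Cauchy–Schwarz inequality gives
$$\Bigl(\int u\,dQ-\int u\,dP\Bigr)^2\le2h^2(P,Q)\int(u-c)^2\,d(P+Q).\tag{5}$$

## 2 Main results

In Lemmas 1–4, $0<\varepsilon\le1/2$ and $C$ denotes absolute constants. Call a law $P$ on $\mathbb R$ *admissible* if it is centered and
$$\int u^2e^{u^2}\,dP\le\varepsilon^4 .$$
Such a law has a Gaussian tail bound but a very small variance. Noise from $\mathcal N(w)$ will become admissible after truncation, centering and scaling.

**Lemma 1.** *If $P$ is admissible and $\delta=\mathrm{KL}(Q\|P)<\infty$, then*
$$\int u^2dQ\le\delta+\varepsilon^4,\qquad \Bigl(\int u\,dQ\Bigr)^2\le(1+4\varepsilon^4)\,\delta .$$

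*Proof.* The first bound follows from (I1) and $e^{u^2}\le1+u^2e^{u^2}$. It implies the second when $\delta>1/2$. When $\delta\le1/2$, (5) and (I3) bound the squared mean by $2\delta(2\varepsilon^4+\delta)\le(1+4\varepsilon^4)\delta$. □

**Lemma 2.** *Let $\theta$ be a random element of a standard Borel space. Let $s=s(\theta)$ be real and square integrable, and let $J=J(\theta)$ take finitely many values. Let $Y=s+Z$, where $Z$ has conditional law $Q_\theta$ given $\theta$. Suppose that the laws $P_\theta$ are admissible and $\Delta=\mathrm E\,\mathrm{KL}(Q_\theta\|P_\theta)<\infty$. Then, for every function $a$,*
$$\mathrm E\bigl|s-\mathrm E[s|Y]\bigr|^2\le(1+C\varepsilon)\Bigl(\mathrm E|s-a(J)|^2+\mathrm I(J;Y)\Bigr)+\frac{C\Delta}\varepsilon .\tag{6}$$

*Proof.* Write $\|\cdot\|_2$ for the norm of $L_2(\Omega)$, and $\overline V=V-\mathrm E[V|Y]$ for a random variable $V$. Put
$$I=\mathrm I(J;Y),\quad \beta_0=\|s-a(J)\|_2,\quad \delta=\mathrm{KL}(Q_\theta\|P_\theta),$$
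$$\mu=\mathrm E[Z|\theta],\quad \tilde s=s+\mu,\quad \zeta=Z-\mu,\quad X=\mathrm E[\tilde s|J]=\mathrm E[Y|J],\quad \beta=\|\tilde s-X\|_2 .$$
By Lemma 1, $\|\mu\|_2^2\le2\Delta$ and $\mathrm E[\zeta^2|\theta]\le\varepsilon^4+\delta$. Hence $\beta\le\beta_0+\sqrt{2\Delta}$ and
$$\mathrm{Var}(Y|J)\le\varepsilon^4+r(J),\qquad r(J)=\mathrm E[\delta+(\tilde s-X)^2|J],\qquad \mathrm E\,r(J)=\Delta+\beta^2 .$$

*Step 1: choosing a center for $X$.* Let $(J^*,X^*)$ be an independent copy of $(J,X)$ and put $d=|X-X^*|$. Let $h$ be the Hellinger distance between the conditional laws of $Y$ corresponding to the values $J$ and $J^*$. The triangle inequality through the law of $Y$, together with (I3), gives $\mathrm Eh^2\le4I$.

If $r(J)\le\varepsilon^2$ and $r(J^*)\le\varepsilon^2$, both conditional variances are at most $2\varepsilon^2$. Then (5) with $c=(X+X^*)/2$ gives $d^2\le h^2(8\varepsilon^2+d^2)$, so $\min(d^2,\varepsilon^4)\le9\varepsilon^2h^2$. Otherwise $\varepsilon^4\le\varepsilon^2(r(J)+r(J^*))$. Taking expectations and fixing a suitable value $x_0$ of $X^*$, we obtain
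$$\mathrm E\min\bigl((X-x_0)^2,\varepsilon^4\bigr)\le\nu^2:=\varepsilon^2(36I+2\Delta+2\beta^2).$$
Let $O=\{|X-x_0|>\varepsilon^2\}$ and $W=(X-x_0)\mathbf 1_O$. Since $O$ is determined by $\theta$,
$$\|X-x_0-W\|_2\le\nu,\qquad \mathrm E\,\zeta^2\mathbf 1_O\le\varepsilon^4\,\mathrm P(O)+\Delta\le\nu^2+\Delta.\tag{7}$$

*Step 2: a posterior sample.* Given $(\theta,Y)$, draw $J'$ from the conditional law of $J$ given $Y$. Let $O'$ and $W'$ correspond to $J'$, and put $\rho=\|\overline W\|_2$. The pair $(J,J')$ is exchangeable, and $\|W'-W\|_2^2=2\rho^2$. Since $\tilde s=Y-\zeta$,
$$\mathrm E\,\overline{\tilde s}\;\overline W=-\mathrm E\,\zeta\overline W=\mathrm E\,\zeta(W'-W).$$
By (7), the event $O$ contributes at most $\rho\sqrt{2(\nu^2+\Delta)}$ to the last expectation.

On $O^c$, the difference $W'-W$ vanishes outside $O'$. The events $O^c\cap O'$ and $O\cap O'^c$ are disjoint, and swapping $J$ with $J'$ exchanges them. Therefore
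$$\|(W'-W)\mathbf 1_{O^c}\|_2^2\le\rho^2 .$$
This is where the factor of 2 is saved.

The variable $(W'-W)\mathbf 1_{O^c}$ is a function of $(\theta,J')$. By Lemma 1 and (I2),
$$\|\mathrm E[\zeta|\theta,J']\|_2^2\le\|\mathrm E[Z|\theta,J']\|_2^2\le(1+4\varepsilon^4)\bigl(\Delta+\mathrm I(Y;J'|\theta)\bigr).$$
Moreover, $\mathrm I(Y;J'|\theta)\le\mathrm I((\theta,Y);J')=\mathrm I(Y;J')=I$. Consequently
$$\mathrm E\,\overline{\tilde s}\;\overline W\le\rho\gamma,\qquad \gamma=\sqrt{(1+4\varepsilon^4)(I+\Delta)}+\sqrt{2(\nu^2+\Delta)} .$$

*Step 3: conclusion.* Using (7) again,
$$\|\overline{\tilde s}\|_2^2=\|\overline{\tilde s-W}\|_2^2+2\,\mathrm E\,\overline{\tilde s}\;\overline W-\rho^2\le(\beta+\nu)^2+\gamma^2 .$$
Both $\beta+\nu-\beta_0$ and $\gamma-\sqrt I$ are at most $C\varepsilon\sqrt{\beta_0^2+I}+C\sqrt\Delta$. Thus
$$\|\overline s\|_2\le\|\overline{\tilde s}\|_2+\|\mu\|_2\le(1+C\varepsilon)\sqrt{\beta_0^2+I}+C\sqrt\Delta .$$
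Squaring and using $2uv\le\varepsilon u^2+v^2/\varepsilon$ gives (6). □

**Lemma 3.** *Inequality (6), with Euclidean norms, also holds when $s,Z,Y,a$ take values in $\mathbb R^n$ and each $P_\theta$ is a product of admissible laws.*

*Proof.* The left side is at most $\sum_i\mathrm E(s_i-\mathrm E[s_i|Y_1,\dots,Y_i])^2$. Apply Lemma 2 to the $i$-th term conditionally on $Y_{<i}=(Y_1,\dots,Y_{i-1})$, with the $i$-th factor of $P_\theta$ as the admissible law. The terms $\mathrm I(J;Y_i|Y_{<i})$ sum to $\mathrm I(J;Y)$. Given $\theta$, conditioning on $Y_{<i}$ is the same as conditioning on $Z_{<i}$. Hence the expected relative entropies sum to $\Delta$ by the chain rule. □

We now pass from Bayes risks to a single estimator.

**Lemma 4.** *There is an absolute $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$ and $v>0$. Let $(V_m)$ be a finite family of subspaces of $\mathbb R^n$, with dimensions $d_m$ and weights $H_m$ satisfying $\sum_me^{-H_m}\le1$. Put*
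$$K(s)=\min_m\Bigl\{\mathrm{dist}(s,V_m)^2+v\bigl(H_m+d_m(4+\log(1/\varepsilon))\bigr)\Bigr\}.$$
*Then there is a Borel map $f:\mathbb R^n\to\mathbb R^n$ such that*
$$\mathrm P\bigl\{\|f(s+z)-s\|^2>(1+C\varepsilon)K(s)+Cvx/\varepsilon\bigr\}\le e^{-x}$$
*for all $s$, all $x\ge1$, and all $z$ for which the variables $z_i/\sqrt v$ are independent with admissible laws.*

*Proof.* By scaling, let $v=1$. Let $\Theta$ be the set of triples $\vartheta=(s,P,Q)$, where $P$ is a product of admissible laws and $\mathrm{KL}(Q\|P)<\infty$. By Lemma 1, $Q$ has finite second moments. Under $\vartheta$, let $Y=s+\xi+Z$, where $Z\sim Q$ and $\xi\sim N(0,\varepsilon^2n^{-1}\mathrm{Id})$ are independent.

*Step 1: the Bayes risk.* Give $\vartheta$ a finitely supported prior, and put
$$\theta=(\vartheta,\xi),\quad s'=s+\xi,\quad g=\mathrm E[s'|Y],\quad R=\mathrm E\|s'-g\|^2,\quad\Delta=\mathrm E\,\mathrm{KL}(Q\|P).$$
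Let $\Pi_m$ be the orthogonal projection onto $V_m$, and let $\Gamma_m$ be the integer lattice of a fixed orthonormal basis of $V_m$. Let $m$ attain $K(s)$, and let $a\in\Gamma_m$ satisfy $\|a-\Pi_ms\|^2\le d_m/4$. Then $J=(m,a)$ takes finitely many values, and
$$\mathrm E\|s'-a\|^2\le\mathrm E[\mathrm{dist}(s,V_m)^2+d_m/4]+\varepsilon^2 .$$

The entropy of $J$ can be arbitrarily large, so we localize. Let $U=g+G/\varepsilon$, where $G$ is an independent standard Gaussian vector. We apply Lemma 3 to the signal $s'$ conditionally on $U$, and then average. Since $\mathrm E[s'|Y,U]=g$, the left side is $R$.

By (I2), the relative entropy term becomes $\Delta+\mathrm I(Z;U|\theta)$. Using (I2) once more,
$$\mathrm I(Z;U|\theta)\le\mathrm E\,\mathrm{KL}\bigl(N(g,\varepsilon^{-2}\mathrm{Id})\,\|\,N(s',\varepsilon^{-2}\mathrm{Id})\bigr)=\varepsilon^2R/2 .$$

The information term is at most $\mathrm{Ent}(J|U)$. For every real $u$ we have $\sum_{j\in\mathbb Z}e^{-\varepsilon^2(j-u)^2}\le1+\sqrt\pi/\varepsilon\le3/\varepsilon$. Hence, for fixed $U$, the numbers
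$$e^{-H_m}(\varepsilon/3)^{d_m}\exp\{-\varepsilon^2\|a-\Pi_mU\|^2\}$$
sum to at most $1$ over all $m$ and $a\in\Gamma_m$. Also,
$$\mathrm E\|a-\Pi_mU\|^2=\mathrm E\|a-\Pi_mg\|^2+\mathrm Ed_m/\varepsilon^2\le3(\mathrm Ed_m/4+\varepsilon^2+R)+\mathrm Ed_m/\varepsilon^2 .$$
Gibbs' inequality therefore gives
$$\mathrm{Ent}(J|U)\le\mathrm E\bigl[H_m+d_m(2+\log(3/\varepsilon))\bigr]+3\varepsilon^2R+3\varepsilon^4 .$$

Since $9/4+\log3<4$, Lemma 3 yields
$$R\le(1+C\varepsilon)\mathrm EK(s)+C\Delta/\varepsilon+C\varepsilon R+C\varepsilon .$$
As $R$ is finite, the term $C\varepsilon R$ can be absorbed when $\varepsilon_0$ is small. The Bayes risk for $s$ is at most $(\sqrt R+\varepsilon)^2\le(1+\varepsilon)R+2\varepsilon$. It is therefore strictly smaller than $\mathrm E\,c(\vartheta)$, where
$$c(\vartheta)=(1+C_1\varepsilon)K(s)+C_1\varepsilon^{-1}\bigl(\mathrm{KL}(Q\|P)+1\bigr)$$
and $C_1$ is a sufficiently large absolute constant.

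*Step 2: the minimax argument.* Let $\Theta_0\subset\Theta$ be finite. The vectors in $\mathbb R^{\Theta_0}$ that dominate coordinatewise the risk vector of some bounded estimator form a convex set. If $(c(\vartheta))_{\vartheta\in\Theta_0}$ were outside this set, a separating hyperplane would give a prior with Bayes risk at least $\mathrm E\,c(\vartheta)$. This contradicts Step 1.

Fix $\vartheta_0\in\Theta$, and let $\mathsf P_0$ be the law of $Y$ under $\vartheta_0$. Because of $\xi$, all the laws of $Y$ are equivalent to $\mathsf P_0$. The sets
$$\{f\in L_2(\mathsf P_0;\mathbb R^n):\ \mathrm E_\vartheta\|f(Y)-s\|^2\le c(\vartheta)\},\qquad\vartheta\in\Theta,$$
are convex, and they are closed by Fatou's lemma. Hence they are weakly closed. They have the finite intersection property, and the set for $\vartheta_0$ is a ball, which is weakly compact. So they have a common element, with a Borel version $f_0$.

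Put $f(y)=\mathrm Ef_0(y+\xi)$ where this integral converges absolutely, and $f(y)=0$ elsewhere. By Jensen's inequality,
$$\mathrm E_Q\|f(s+Z)-s\|^2\le c(s,P,Q)\qquad\text{on }\Theta .\tag{8}$$

*Step 3: deviations.* We use Marton's conditioning argument. Let $P$ be the law of $z$, and let $\mathcal E$ be the event that the loss exceeds $(1+C_1\varepsilon)K(s)+C_1(x+1)/\varepsilon$. If $P(\mathcal E)>0$, apply (8) to $Q=P(\cdot|\mathcal E)$. Since $\mathrm{KL}(Q\|P)=\log(1/P(\mathcal E))$, we get $P(\mathcal E)\le e^{-x}$. □

We return to libraries. Let $M\ge n\ge3$, and let $\mathcal M$ be the set of vectors of $\mathcal L$, with $|\mathcal M|\le M$. For $S\subset\mathcal M$, let $\Pi_S$ be the orthogonal projection onto the span of $S$. From now on,
$$L=\max\{1,\log(n/\log M)\}.$$

**Theorem 1.** *Let $w$ be a profile with exponent $\alpha$, and let $0<\varepsilon<1$. There is a constant $A=A(\varepsilon,\alpha)$ for which the following holds. Put*
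$$\Lambda_A=\bigl(\kappa(L)+A\kappa(1)\bigr)(\log M+A),\qquad \mathcal K(s)=\min_{S\subset\mathcal M}\bigl\{\|s-\Pi_Ss\|^2+\Lambda_A(|S|+\varepsilon)\bigr\}.$$
*There is an estimator $\hat s$, depending only on $\mathcal L,M,w,\varepsilon$, such that for all $s\in\mathbb R^n$, $z\in\mathcal N(w)$ and $x\ge1$, with probability at least $1-4e^{-x}$,*
$$\|\hat s-s\|^2\le(1+\varepsilon)\bigl[\mathcal K(s)+x\,\kappa(x+\log2n)\bigr]+Ax\,\kappa(L).\tag{9}$$
*Moreover,*
$$\mathrm E\|\hat s-s\|^2\le(1+\varepsilon)\mathcal K(s).\tag{10}$$

Take for $S$ the vectors of the best basis whose coefficients exceed $\tau$ in absolute value. This shows that
$$\mathcal K(s)\le\max(1,\Lambda_A/\tau^2)\,\bigl(\mathcal R^*(s,\mathcal L)+\varepsilon\tau^2\bigr).\tag{11}$$

*Proof.* It suffices to treat small $\varepsilon$ and to obtain $C\varepsilon$ in place of $\varepsilon$, where $C$ now depends only on $\alpha$. A number $c=c(\varepsilon,\alpha)\ge1$ will be chosen last. The letters $B,B_0$ denote constants that depend on $\varepsilon$ and $\alpha$ but not on $c$. Put
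$$\ell=L+c,\qquad t_1=(1+\varepsilon)\ell,\qquad t_2=\ell/\varepsilon,\qquad t_3=x+\log 2n,$$
$$b=w(t_1),\qquad v=(1+\varepsilon)^2\kappa(t_1)+B_0\kappa(1),\qquad h=ne^{-\ell}\le e^{-c}\log M .$$
Let $T_i=\min\{t\ge1:|z_i|\le w(t)\}$. Then
$$\mathrm P\{T_i>t\}\le2e^{-t}\ \ (t\ge1),\qquad z_i^2\le\kappa(T_i)T_i,\qquad z_i^2\le\kappa(1)T_i^{2\alpha}.$$

*Step 1: truncation.* Let $D=\{i:|z_i|>b\}$ and $z^D=(z_i\mathbf 1_{i\in D})_i$. Conditionally on $z^D$, write $z-z^D=\mu+\zeta$, where $\mu$ is the conditional mean. The coordinates of $\zeta$ are conditionally independent and centered, and $\mu_i=\zeta_i=0$ for $i\in D$.

Let $i\notin D$. Since $\mathrm P\{T_i\le t_1\}\ge1/2$ and $\mathrm Ez_i=0$,
$$\mu_i^2\le4\,\mathrm Ez_i^2\;\mathrm P\{T_i>t_1\}\le B\kappa(1)e^{-\ell}.$$
Hence $\|\mu\|^2\le Bvh$ and $\zeta_i^2\le(1+\varepsilon)z_i^2+B\kappa(1)$. For $B_0$ large, it follows that
$$\zeta_i^2/v\le1+T_i/(1+\varepsilon),\qquad \zeta_i^2/v\le BT_i^{2\alpha}/B_0,$$
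where $B$ does not depend on $B_0$. Also $\mathrm E\,T_i^{2\alpha}e^{T_i/(1+\varepsilon)}\le B$. We can therefore fix $B_0$ so that the conditional laws of all $\zeta_i/\sqrt v$ are admissible.

*Step 2: the estimator.* Let $e_1,\dots,e_n$ be the standard basis. Apply Lemma 4 to the spans of $S\cup\{e_i:i\in D'\}$, for $S\subset\mathcal M$ and $D'\subset\{1,\dots,n\}$, with weights
$$H_{S,D'}=|S|\log M+1+\ell|D'|+h .$$
These weights are allowed, because $e^{-1}(1+1/M)^Me^{-h}(1+e^{-\ell})^n\le1$. Let $f$ be the resulting map. Define $\hat s$ as the projection of $f(y)$ onto the box $\prod_i[y_i-b,y_i+b]$.

Given $z^D$, we regard $y$ as the signal $s+z^D+\mu$ observed in the noise $\zeta$. The distance from this signal to the subspace indexed by $(S,D)$ is at most $\|s-\Pi_Ss\|+\|\mu\|$. The box contains $s+z^D$, so the projection does not increase the distance to this point. Thus, with probability at least $1-e^{-x}$,
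$$\|\hat s-s-z^D\|^2\le(1+C\varepsilon)\min_S\bigl\{\|s-\Pi_Ss\|^2+v(\log M+B)|S|\bigr\}+Bv(\ell|D|+h+x).\tag{12}$$

For $i\in D$ we have $|\hat s_i-s_i|\le|z_i|+b$. By (2), $b^2\le w(t_2)^2\le Bv\ell$. Therefore
$$\|\hat s-s\|^2\le\|\hat s-s-z^D\|^2+(1+\varepsilon)\sum_iz_i^2\mathbf 1\{T_i>t_2\}+Bv\ell|D|.\tag{13}$$

*Step 3: the large coordinates.* We have $\mathrm Ee^{\varepsilon\ell|D|}\le(1+2e^{\varepsilon\ell-t_1})^n\le e^{2h}$. Hence, with probability at least $1-e^{-x}$,
$$\ell|D|\le(x+2h)/\varepsilon .$$
With probability at least $1-e^{-x}$ we also have $\max_iT_i\le t_3$.

Put $W_i=z_i^2\mathbf 1\{t_2<T_i\le t_3\}$ and $\lambda=(1-2\varepsilon)/\kappa(t_3)$. Then $\lambda W_i\le(1-2\varepsilon)T_i$, and $e^{-\varepsilon T_i}\le e^{-\ell}$ whenever $W_i\ne0$. So
$$\mathrm Ee^{\lambda W_i}\le1+\lambda\,\mathrm EW_ie^{\lambda W_i}\le1+\lambda\kappa(1)e^{-\ell}\,\mathrm E\,T_i^{2\alpha}e^{(1-\varepsilon)T_i}\le1+\lambda Bve^{-\ell}.$$
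By Markov's inequality, with probability at least $1-e^{-x}$,
$$\sum_iW_i\le Bvh+x\kappa(t_3)/(1-2\varepsilon).$$

*Step 4: conclusion.* On the intersection of these four events, (12) and (13) give
$$\|\hat s-s\|^2\le(1+C\varepsilon)\Bigl[\min_S\bigl\{\|s-\Pi_Ss\|^2+v(\log M+B)|S|\bigr\}+x\kappa(t_3)\Bigr]+Bv(h+x).$$
Choose $c$ with $Be^{-c}\le\varepsilon$, so that $Bvh\le\varepsilon v\log M$. If $c\le\varepsilon L$, then $t_1\le(1+\varepsilon)^2L$. Otherwise $t_1$ is bounded in terms of $\varepsilon$ and $\alpha$. In both cases (2) gives $v\le(1+C\varepsilon)\kappa(L)+A\kappa(1)$. This proves (9).

By (2), the terms of (9) that contain $x$ total at most $A'x^{1+2\alpha}\kappa(\log2n)$, with $A'=A'(\varepsilon,\alpha)$. Integrating the tail, we see that they contribute at most $A''\kappa(\log 2n)$ to the expectation. Since $\log2n\le L+\log(2\log M)$,
$$A''\kappa(\log2n)\le A''\bigl(1+\log(2\log M)\bigr)^{2\alpha}\kappa(L)\le\varepsilon\kappa(L)(\log M+A''').$$
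Enlarging $A$ gives (10). □

For the lower bound we need laws that nearly reach the profile. Let $0<\eta\le1/100$ and $u_j=(1-\eta)w(j)$. Call a law $F$ *$\eta$-extremal* if there is a measure $F_0\le F$ of mass at least $1-\eta$ such that, for all large integers $j$ and both signs,
$$F\ge e^{-j}\,F_0*\delta_{\pm u_j}.\tag{14}$$
Here $\delta_u$ is the unit mass at $u$.

**Lemma 5.** *Let $w=\tau(\varphi^*)^{-1}$. For each such $\eta$ there is an $\eta$-extremal law with $\tau_\varphi\le\tau$.*

*Proof.* Let $\tau=1$. Let $F$ put mass $e^{-j}$ at each of the points $\pm u_j$, $j\ge j_*$, and the remaining mass at $0$. For $j_*$ large, (14) holds with $F_0$ equal to the atom at $0$.

Young's inequality gives $|\lambda|u_j\le(1-\eta)(\varphi(\lambda)+j)$. Since $2(\cosh u-1)\le u^2e^{|u|}$,
$$\int e^{\lambda u}dF\le1+\lambda^2e^{(1-\eta)\varphi(\lambda)}\sum_{j\ge j_*}u_j^2e^{-\eta j}.$$
By Condition Q and the growth of $\varphi$, $\inf_{\lambda\ne0}(e^{\eta\varphi(\lambda)}-1)/\lambda^2>0$. For $j_*$ large the sum is below this infimum, and then the right side is at most $e^{\varphi(\lambda)}$. □

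**Theorem 2.** *Let $w$ be a profile, and let $\mathcal F$ be a set of laws containing an $\eta$-extremal law for every small $\eta$. Let $M\ge2n$, positive integers $k,m$ and numbers $t_1,\dots,t_m\le L$ depend on $n\to\infty$ in such a way that*
$$\sum_rt_r\le\log M,\qquad t_*=\min_rt_r\to\infty,\qquad \log k=o(t_*).$$
*Put $\Sigma=k\sum_rw(t_r)^2$. For every $\varepsilon>0$ there is $F\in\mathcal F$ with the following property. For all large $n$ and every $x\ge1$, there is a library with at most $M$ vectors such that, under i.i.d. noise with law $F$, every estimator satisfies*
$$\sup_s\mathrm E\|\hat s-s\|^2\ge(1-\varepsilon)\Sigma,\qquad \sup_s\mathrm P\bigl\{\|\hat s-s\|^2\ge(1-\varepsilon)(\Sigma+w(x)^2)\bigr\}>e^{-x}.$$
*The suprema are over signals with at most $k$ nonzero coefficients in some basis of the library.*

*Proof.* Fix a small $\eta$ and an $\eta$-extremal $F\in\mathcal F$, and let $p_0$ be the mass of $F_0$. We use the classical prior with one spike per block, and pack several spikes into one library vector.

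*Step 1: the prior.* Put $N_r=\lfloor e^{(1-\eta)t_r}\rfloor$ and $j_r=\lfloor(1-2\eta)t_r\rfloor$. Take $k$ disjoint groups of coordinates, each made of $m$ blocks of sizes $N_1,\dots,N_m$. They fit into $\{1,\dots,n\}$, since
$$k\sum_rN_r\le k\,e^{(1-\eta)L}\log M=kne^{-\eta L}=o(n).$$
In each block of type $r$, put the value $u_{j_r}$ at one uniformly chosen position.

Attach one more coordinate $i_0$ to the first group, and let $j_0=\lfloor x\rfloor-1$. Choose $x_\eta$ so that, for $x\ge x_\eta$, (14) holds at $j_0$ and $j_0\ge(1-\eta)x$. For such $x$, put $s_{i_0}=\pm u_{j_0}$ with a uniform sign. All these choices are independent, and all other coordinates of $s$ are zero.

*Step 2: the library.* The restriction of $s$ to a group takes at most $2\prod_rN_r\le2M^{1-\eta}$ values, each supported on at most $m+1$ coordinates. Normalize each value and complete it to an orthonormal basis of the coordinate subspace of its support.

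For each possible $s$, join the $k$ corresponding systems and the remaining standard vectors. In the resulting basis, $s$ has $k$ nonzero coefficients. For large $n$, all these bases together contain at most $n+2k(m+1)M^{1-\eta}\le M$ vectors.

*Step 3: one block.* Fix a block, and write $N$, $j$, $u=u_j$ for its parameters. By $F_0\le F$ and (14), we can attach random marks to its coordinates, independently given the position of the spike, as follows. At the spike, the law of $y_i$ restricted to the event of being marked is $F_0*\delta_u$. At every other coordinate it is $e^{-j}F_0*\delta_u$.

Suppose that the spike is marked. The joint weight of its position, the marked set and the data is then the same for all positions in the marked set. Hence, given the data and the marks, the position is uniform on that set. The number of marked coordinates other than the spike is binomial with parameters $N-1$ and $p_0e^{-j}$. Its mean is at least $e^{\eta t_*}/4$, which tends to infinity.

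If the loss on the block is below $(1-\eta)^2u^2$, then the set of block coordinates with $\hat s_i>\eta u$ contains the spike and has at most $1+\eta^{-2}$ elements. This set is determined by the data, and everything outside the block is independent of the block. The spike is unmarked with probability at most $\eta$. So, for large $n$,
$$\mathrm P\{\text{loss on the block}<(1-\eta)^2u^2\}\le2\eta .$$
This holds uniformly over blocks and estimators, and also conditionally on all variables attached to $i_0$.

*Step 4: summation.* Put $\Sigma'=k(1-\eta)^2\sum_ru_{j_r}^2$. The growth condition on $w$ gives $\Sigma'\ge(1-C\eta)\Sigma$, with $C=C(\alpha)$. By Step 3, the blocks with small loss account on average for at most $2\eta\Sigma'$ of this sum. Thus the total loss on the blocks has mean at least $(1-2\eta)\Sigma'$. By Markov's inequality, it is at least $(1-\sqrt\eta)\Sigma'$ with probability at least $1-2\sqrt\eta\ge0.8$.

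For $\eta$ small, this proves the first claim. It also proves the second when $x<x_\eta$, since then $w(x)^2=o(\Sigma)$.

Let $x\ge x_\eta$. For both signs, the law of $y_{i_0}$ dominates $e^{-j_0}F_0$. Mark $i_0$ according to this common part, which has probability $p_0e^{-j_0}$. Given that $i_0$ is marked, the sign is uniform and independent of $y$ and of the spike positions. Then $|\hat s_{i_0}-s_{i_0}|\ge u_{j_0}$ with conditional probability at least $1/2$. So the loss is at least $(1-\sqrt\eta)\Sigma'+u_{j_0}^2$ with probability at least
$$\tfrac12(1-\eta)(1-2\sqrt\eta)e^{-j_0}>e^{-j_0-1}\ge e^{-x}.$$
Finally, $u_{j_0}^2\ge(1-C\eta)w(x)^2$. □

We can now identify the optimal constants. For i.i.d. noise with a law in $\mathcal F$, put
$$\Lambda^*(n,M)=\sup_{\mathcal L}\ \inf_{\hat s}\ \sup_{s,\,F\in\mathcal F}\ \frac{\mathrm E\|\hat s-s\|^2}{\tau^2+\mathcal R^*(s,\mathcal L)},$$
where $\mathcal L$ runs over the libraries with at most $M$ vectors. Let $\rho^*(n,M,k,x)$ be the infimum of the numbers $\rho$ for which every such library admits an estimator satisfying
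$$\mathrm P\{\|\hat s-s\|^2>\rho\}\le e^{-x}\quad\text{whenever }F\in\mathcal F\text{ and }\mathcal R^*(s,\mathcal L)\le k\tau^2 .$$

**Theorem 3.** *Let $\varphi$ be an N-function satisfying Condition Q and $\limsup_{u\to\infty}u^2/\varphi^*(u)=\infty$. Let $\mathcal F$ consist of all laws with $\tau_\varphi\le\tau$. If $n\to\infty$, $\log M=o(n)$ and $\log M/\log n\to\infty$, then*
$$\Lambda^*(n,M)\sim\log M\,\max_{1\le t\le L}\frac{\bigl((\varphi^*)^{-1}(t)\bigr)^2}{t}.$$

*Proof.* Here $\kappa(L)\to\infty$, so $\Lambda_A\sim\kappa(L)\log M$ for each fixed $A$. The upper bound follows from (10) and (11).

For the lower bound, let $t$ attain the maximum. Then $t\to\infty$ and $t\le\log n=o(\log M)$. Apply Lemma 5 and Theorem 2 with $m=\lfloor\log M/t\rfloor$, all $t_r=t$, and $k\to\infty$ slowly. We get $\Sigma\sim k\kappa(L)\log M$, while the signals involved have $\tau^2+\mathcal R^*\le(k+1)\tau^2$. □

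**Theorem 4.** *Let $\varphi$ be given by (3), so that $1<q<2$, and let $\mathcal F$ consist of all laws with $\tau_\varphi\le\tau$. Let $n\to\infty$, $M\ge2n$, $\log M=o(n)$ and $\log M/\log n\to a\in[1,\infty]$.*

*(i) If $a$ is an integer or $a=\infty$, then*
$$\Lambda^*(n,M)\sim q^{2/q}L^{2/q-1}\log M .$$

*(ii) For the same $a$, let positive integers $k$ satisfy $k\log M/\log n\to\infty$ and $\log k=o(L)$. Then, uniformly in $x\ge1$,*
$$\rho^*(n,M,k,x)\sim\tau^2q^{2/q}\bigl(kL^{2/q-1}\log M+x^{2/q}\bigr).$$

*(iii) If $a$ is finite and not an integer, then every limit point of $\Lambda^*(n,M)/(q\log n)^{2/q}$ lies between $\lfloor a\rfloor+(a-\lfloor a\rfloor)^{2/q}$ and $a$.*

*Proof.* Note that $L\sim\log n$ when $a<\infty$. The upper bounds in (i) and (iii) follow from (4), (10) and (11).

All the lower bounds follow from Lemma 5 and Theorem 2. In (i) and (iii) we let $k\to\infty$ slowly. The other parameters are as follows.

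- For $a=\infty$, take $m=\lfloor\log M/L\rfloor$ and $t_r=L$.
- For integer $a$, take $m=a$ and $t_r=\min(L,a^{-1}\log M)$.
- Otherwise, take $\lfloor a\rfloor$ values equal to $L$ and one value equal to $\log M-\lfloor a\rfloor L$.

It remains to prove the upper bound in (ii). Put $\Sigma=k\kappa(L)\log M$. We claim that $(\log n)^{2/q}=o(\Sigma)$. If $\log M\le\sqrt n$, this follows from $L\ge\frac12\log n$ and $k\log M/\log n\to\infty$. Otherwise $\Sigma\ge\kappa(1)\sqrt n$.

Choose $\omega_n\to\infty$ with $(\omega_n\log n)^{2/q}=o(\Sigma)$, and apply (9) and (11) with $x'=x+2$. With probability at least $1-e^{-x}$, the loss is at most
$$\bigl((1+\varepsilon)^2+o(1)\bigr)\Sigma+(1+\varepsilon)x'\kappa(x'+\log2n)+Ax'\kappa(L).$$
For $x\le\omega_n\log n$, the last two terms are $o(\Sigma)$. For larger $x$, their sum is $(1+\varepsilon+o(1))w(x)^2$. Both estimates are uniform in $x$, and $\varepsilon$ is arbitrary. □

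**Remark 1.** Let $w(t)=\tau(qt)^{1/q}$ with any $q>0$. For $q\ge2$, which covers the noise of [15, Theorem 3], the function $\kappa$ is constant. With probability at least $1-1/M$, Theorem 1 bounds the loss by $K_0(\tau^2+\mathcal R^*)$, where $1\le K_0=O\bigl((\log M)^{\max(1,2/q)}\bigr)$.

The purely multiplicative form used in [7, 8, 15] follows on replacing $\hat s$ by $0$ when $\|\hat s\|\le3\tau\sqrt{K_0}$. If $\mathcal R^*<\tau^2$, then $\mathcal R^*=\|s\|^2$ and the new estimator vanishes on the event above. Otherwise its loss on that event is at most $20K_0\mathcal R^*$.

**Remark 2.** As printed, the factor in [15, Theorem 4] has order $(\log M)^{2/q}j_0^{1-2/q}$. There $j_0\ge1$ counts the nonzero coefficients of the minimum-complexity approximation of $s$. This dependence on $j_0$ cannot hold in general.

Indeed, take the standard basis, nondegenerate noise, and a signal with all coordinates large. Then $j_0=n$ and $\mathcal R^*=n\tau^2$, so the stated bound is $o(n)$. But the threshold tends to zero, so the loss is asymptotic to $n\,\mathrm Ez_1^2$. Our comparisons with that theorem therefore refer to its value at $j_0=1$.

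**Example 2.** Let the noise have the symmetric Weibull law $\mathrm P\{|\xi|>u\}=\exp\{-u^q/q\}$, with any $0<q<2$. For $q\le1$ this law lies outside every space $Sub_\varphi(\Omega)$. Nevertheless $z\in\mathcal N(w)$, with $w(t)=(qt)^{1/q}$ and $\alpha=\max(1,1/q)$.

The density is $g(u)=\frac12|u|^{q-1}e^{-|u|^q/q}$. Let $F_0$ be the restriction of the law to a set $\{1/R\le|u|\le R\}$ of probability at least $1-\eta$. On this set $g$ is bounded, and $-\log g(u\pm u_j)\sim(1-\eta)^qj$ uniformly. Hence (14) holds for every $\eta$.

The proof of Theorem 4 therefore applies with $\tau=1$ and with $\mathcal F$ reduced to this single law. So in the regimes (i) and (ii), knowing the noise law gives no first-order advantage over knowing its tail bound.

## 3 Conclusions

For independent noise with tails of type $\exp\{-u^q/q\}$, $q<2$, Theorem 1 separates two costs. Each significant coefficient costs asymptotically at most $q^{2/q}L^{2/q-1}\log M$, and high confidence $1-e^{-x}$ adds $(qx)^{2/q}$ once. In the regimes of Theorem 4(i) and (ii), no estimator improves these constants for the worst library. Part (i) includes the size $M\asymp n\log n$ of wavelet packet libraries and all superpolynomial sizes $M=e^{o(n)}$.

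Three questions remain open. For $M=n^{a+o(1)}$ with non-integer $a$, the constants in Theorem 4(iii) differ, by a ratio below $1.21$ when $q\ge1$. For Gaussian and lighter tails, Theorem 1 gives the order $\log M$ but no sharp constant. Finally, we have not shown that the bounds can be attained by an efficient algorithm.
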